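\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\mathrm{tr}}

\title{Extending $R(4,3,3)=30$ to Twelve Graphs on Six Vertices using
Neighborhood Structure and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Codish, Frank, Itzhakov and Miller proved that $R(K_4,K_3,K_3)=30$. This
paper determines, apart from two graphs that remain undecided, all connected
graphs $G$ containing $K_4$ for which $R(G,K_3,K_3)$ is still $30$. We obtain
fifteen graphs. Three were known, and the other twelve have six vertices and
up to ten edges. The two undecided graphs have six vertices and eleven edges.
For all fifteen, the value stays $30$ when a pendant edge is added to each of
the two triangles. The proof takes two published computational results as
input and needs no further computation.
\end{abstract}

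\section{Introduction}\label{sec:intro}

This paper asks how far the forbidden $K_4$ in the equality $R(4,3,3)=30$ can
be enlarged before the value changes. A $(G_1,G_2,G_3;n)$ coloring assigns
green, red or blue to each edge of $K_n$ so that there is no green $G_1$, no
red $G_2$ and no blue $G_3$. Subgraphs need not be induced. The Ramsey number
$R(G_1,G_2,G_3)$ is the smallest $n$ for which this is impossible.

Kalbfleisch~\cite{Kalb} constructed a $(K_4,K_3,K_3;29)$ coloring in 1966.
Piwakowski and Radziszowski~\cite{PR} obtained $R(4,3,3)\le31$ in 1998, and
Codish, Frank, Itzhakov and Miller~\cite{CFIM} settled the value by a large SAT
computation. Their result has since been used to bound Ramsey numbers of larger
cliques, for example by Boza~\cite{Boza}. Our concern is with stronger
statements about $K_{30}$ itself.

For two colors, Burr, Erd\H{o}s, Faudree and Schelp~\cite{BEFS} showed that a
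vertex of small degree can usually be attached to a forbidden clique without
changing the Ramsey number. Write $K_3+e$ for a triangle with a pendant edge,
and $K_5-P_3$ for $K_4$ with an added vertex of degree two. It is known that
$R(K_4,K_3+e,K_3+e)=R(4,3,3)$~\cite{AKM}, and Shetler, Wurtz and
Radziszowski~\cite[Theorem~3]{SWR} extended this from $K_4$ to $K_5-P_3$.
Together with~\cite{CFIM} this gives $R(K_5-P_3,K_3+e,K_3+e)=30$, which is the
strongest earlier form of the theorem that we know of.

Table~\ref{tab:graphs} defines six graphs, each obtained by adding a vertex to
$K_5-P_3$. We prove that
\[
  R(H_i,K_3+e,K_3+e)=30\qquad (i=1,2,3,4).
\]
This is best possible up to one edge. If a connected graph $G$ contains $K_4$
and $R(G,K_3,K_3)=30$, then $G$ is a subgraph of some $H_i$, or it is $F_1$ or
$F_2$. We do not decide these last two graphs.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
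\hline
graph & $H_1$ & $H_2$ & $H_3$ & $H_4$ & $F_1$ & $F_2$\\
\hline\hline
neighbors of $q$ & ~$1,2$~ & ~$1,p$~ & ~$3,4$~ & ~$3,p$~ & ~$1,2,p$~ & ~$3,4,p$~\\
\hline
number of edges & 10 & 10 & 10 & 10 & 11 & 11\\
\hline
$R(\,\cdot\,,K_3,K_3)$ & 30 & 30 & 30 & 30 & open & open\\
\hline
\end{tabular}
\medskip
\caption{Six graphs on $\{1,2,3,4,p,q\}$. In each, $\{1,2,3,4\}$ is a clique in
which $p$ has the neighbors $1$ and $2$.}
\label{tab:graphs}
\end{table}

Our strategy starts, as in~\cite{SWR}, by counting the green edges that leave a
green $K_4$. If no vertex has more than eight red or eight blue edges, then all
green degrees are at least $13$, and this turns out to force each $H_i$.
However, a coloring that avoids $H_i$ may a priori have red or blue
neighborhoods with nine or ten vertices. Most of the work goes into describing
and eliminating these.

The proof has three steps. After the preliminaries in
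Section~\ref{sec:prelim}, Section~\ref{sec:two} takes the first step and
describes the large neighborhoods. Section~\ref{sec:deg} takes the second: it
bounds the degrees and excludes red and blue triangles, so that~\cite{CFIM}
applies. Section~\ref{sec:main} takes the third and reaches a contradiction for
each $H_i$. Section~\ref{sec:class} gives the constructions that exclude all
other graphs except $F_1$ and $F_2$, and derives an infinite family of exact
values. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}

When no color is mentioned, the words \emph{adjacent}, \emph{neighbor},
\emph{degree}, \emph{clique} and \emph{independent} refer to the green graph.
We write $N(v)$ for the set of neighbors of $v$ and $\deg(v)$ for its size. The
sets $N_r(v)$ and $N_b(v)$ of vertices joined to $v$ in red and in blue are
called \emph{blocks}. Red and blue play symmetric roles, so a statement proved
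for red blocks holds for blue blocks with the two colors exchanged. If there is
no red $K_3+e$, then a block $N_r(v)$ with at least three vertices spans no red
edge.

For a clique $K$ and a vertex $z\notin K$, the \emph{trace} of $z$ on $K$ is
$\tr(z)=N(z)\cap K$, and $j(z)=|\tr(z)|$. For a $4$-clique $K$ in $K_{30}$,
summing over the $26$ other vertices gives
\begin{equation}\label{eq:count}
  \sum_{z\notin K}j(z)=\sum_{x\in K}\deg(x)-12 .
\end{equation}

We rely on the following published values. Parts (1) and (2) were obtained by
computer.

\begin{theorem}\label{thm:known}
\textup{(1)} $R(K_4,K_3,K_3)=30$ \textup{\cite{CFIM}}.
\textup{(2)} $R(K_4-e,K_3+e,K_3+e)=17$ \textup{\cite[Theorem~1]{SWR}}.
\textup{(3)} $R(K_4-e,K_3+e)=7$ and $R(K_4,K_3+e)=10$ \textup{\cite{CH}}.
\textup{(4)} $R(3,3)=6$, $R(4,3)=9$ and $R(3,3,3)=17$ \textup{\cite{GG}}.
\end{theorem}

Until the end of Section~\ref{sec:main}, $H$ denotes one of $H_1,\dots,H_4$,
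and the coloring under discussion has no green $H$.

\begin{definition}[\textbf{near-clique}]
A \emph{near-clique} $(T;p,p')$ consists of a $3$-clique $T$ and two
nonadjacent vertices $p,p'$, each adjacent to all of $T$.
\end{definition}

\begin{lemma}[\textbf{forbidden attachments}]\label{lem:attach}
\begin{enumerate}
\item[(a)] A vertex outside a $5$-clique has at most one neighbor in it.
\end{enumerate}
Let $q$ be a vertex outside a near-clique $(T;p,p')$.
\begin{enumerate}
\item[(b)] If $H=H_1$, then $q$ has at most one neighbor in $T$.
\item[(c)] If $H\ne H_1$, then $q$ does not have neighbors in both $T$ and
$\{p,p'\}$.
\item[(d)] If $H=H_4$, then $q$ is not adjacent to both $p$ and $p'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $H$ has six vertices, one of degree two. If (b) fails,
then the clique $T\cup\{p'\}$ forms $H_1$ with $p$ and $q$. For (c), suppose
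that $q$ is adjacent to $p$ and to $t\in T$. The clique $T\cup\{p'\}$, with
$p'$ labeled $4$, forms $H_2$ with $p,q$ if $t$ is labeled $1$, and $H_4$ if
$t$ is labeled $3$. The clique $T\cup\{p\}$, with $t,p$ labeled $3,4$, forms
$H_3$ with $p',q$. If (d) fails, then $T\cup\{p'\}$, with $p'$ labeled $3$,
forms $H_4$ with $p,q$.\qed
\end{proof}

\section{Two Colors: The Structure of Large Neighborhoods}\label{sec:two}

This section describes the sets of nine or more vertices on which only green
and blue occur.

\begin{lemma}\label{lem:two}
Let $X$ be a set of at least nine vertices that spans no red edge and no blue
triangle. Then $|X|\le10$ and one of the following holds.
\begin{enumerate}
\item[(a)] $X$ contains a $5$-clique or near-clique $Q$, and $X\setminus Q$ is a
clique.
\item[(b)] $H=H_1$, and either $|X|=9$ or the blue graph on $X$ is the Petersen
graph.
\item[(c)] $H=H_4$, and $X$ splits into classes $V_0,\dots,V_4$, indexed
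modulo $5$, where $|V_0|=\dots=|V_3|=2$ and $|V_4|\in\{1,2\}$. Two vertices of
$X$ are adjacent exactly when their classes are equal or consecutive.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $X$ contains a $5$-clique or near-clique $Q$, and let
$q\in X\setminus Q$. We apply Lemma~\ref{lem:attach}. If $Q$ is a clique, then
$q$ has at least four blue edges to $Q$. If $Q=(T;p,p')$ and $H=H_1$, then $q$
has at least two blue edges to $T$. If $Q=(T;p,p')$ and $H\ne H_1$, then $q$ is
adjacent to $p$ or $p'$, since $pp'$ is blue, and so all edges from $q$ to $T$
are blue. In each case any two vertices of $X\setminus Q$ have blue edges to a
common vertex, and hence are adjacent. This is (a). As $K_6$ contains $H$, we
have $|X|\le10$.

From now on we may assume that any five vertices of $X$ span at least two blue
edges. By $R(4,3)=9$ there is a $4$-clique $K\subseteq X$. Put
$Z=X\setminus K$. Every $z\in Z$ has at least two blue edges to $K$. Since
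there is no blue triangle,
\begin{equation}\label{eq:compl}
  \text{the ends of a blue edge in $Z$ have complementary pairs as traces.}
\end{equation}
The set $Z$ spans at least two blue edges. Either of them gives a green $H_3$,
so $H\ne H_3$. Among the ends of two blue edges there are distinct vertices
whose traces intersect. By~\eqref{eq:compl} they are adjacent, which gives a
green $H_2$. So $H\ne H_2$.

Let $H=H_1$. No pair is the trace of two vertices, so by~\eqref{eq:compl} the
blue edges in $Z$ form a matching with at most three edges. If $|Z|\ge7$, or if
$|Z|=6$ and the matching is not perfect, then some five vertices of $Z$ span at
most one blue edge. Hence either $|Z|=5$, or $Z$ has exactly one vertex for each
pair in $K$, with complementary pairs joined in blue. In the latter case the
blue graph is the Petersen graph. This is (b).

Let $H=H_4$. Take a blue edge $zz'$ in $Z$, with traces $\{1,2\}$ and
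$\{3,4\}$ respectively. If the trace of $y\in Z$ meets $\{3,4\}$, then $yz$ must
be blue to avoid $H_4$, and so $\tr(y)=\{3,4\}$. The same holds with the two
pairs exchanged. Thus $Z$ splits into sets $P,P',I$ with traces
$\{1,2\},\{3,4\},\emptyset$. All edges between $P$ and $P'$ are blue, again to
avoid $H_4$, and by~\eqref{eq:compl} there are no other blue edges in $Z$. So
the classes $\{1,2\},P,I,P',\{3,4\}$ have the adjacencies stated in (c). As
there is no $5$-clique, two consecutive classes have at most four vertices
together. In particular $|P|,|P'|\le2$. Since $Z$ spans at least two blue edges,
one of $P,P'$ has size two, and hence $|I|\le2$. Now $|X|\ge9$ gives the class
sizes in (c).\qed
\end{proof}

The next statement is a two-color Ramsey bound. The corresponding numbers for a
triangle against the connected graphs of order six were determined
in~\cite{FRS}.

\begin{corollary}\label{cor:eleven}
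Any eleven vertices that span no red edge and no blue $K_3+e$ contain a green
copy of each of $H_1,\dots,H_4$.
\end{corollary}

\begin{proof}
If there is no blue triangle, apply Lemma~\ref{lem:two}. Otherwise all edges
from a blue triangle to the other eight vertices are green. These eight contain
a green $K_4-e$ by Theorem~\ref{thm:known}(3). With two vertices of the
triangle we get a green $K_6$ minus two disjoint edges. Each $H_i$ has two
disjoint non-edges, so it is a subgraph of this graph.\qed
\end{proof}

\section{Degree Bounds: Eliminating Red and Blue Triangles}\label{sec:deg}

In this section and the next, we assume that an $(H,K_3+e,K_3+e;30)$ coloring
is given. By Corollary~\ref{cor:eleven} every block has at most ten vertices,
so every degree is at least $9$. If all blocks have at most nine vertices, then
every degree is at least $11$. If all have at most eight, then every degree is
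at least $13$.

\begin{lemma}\label{lem:five}
Every vertex of a $5$-clique has degree exactly $9$, and no block contains a
$5$-clique.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:attach}(a), the degrees in a $5$-clique sum to at most
$20+25=45$. So they all equal $9$, and each of the other $25$ vertices has a
neighbor in the clique. In particular the clique is not inside any $N_r(v)$ or
$N_b(v)$.\qed
\end{proof}

\begin{lemma}\label{lem:book}
Let $H=H_1$. The degrees in a $4$-clique $K$ sum to at most $44$, and to at most
$43$ if some $z\notin K$ has $j(z)\in\{0,3\}$.
\end{lemma}

\begin{proof}
Each pair in $K$ has at most one common neighbor outside $K$. Hence
$\sum_z\binom{j(z)}2\le6$. We have $j\le1+\binom j2$, with strict inequality
for $j=0$ and $j=3$. So $\sum_z j(z)\le32$, strictly in the second case. Now
use~\eqref{eq:count}.\qed
\end{proof}

\begin{lemma}\label{lem:notri}
There is no red triangle and no blue triangle.
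\end{lemma}

\begin{proof}
Suppose that $x$ lies in a red triangle. Then $x$ has exactly two red edges, so
$\deg(x)\ge17$. By Lemma~\ref{lem:five}, $N(x)$ contains no $4$-clique, and by
Theorem~\ref{thm:known}(2) it contains a green $K_4-e$. We obtain a near-clique
$(T;p,p')$ with $x\in T$.

If $H=H_1$, the degrees in $T\cup\{p\}$ sum to at least $17+27=44$ while
$j(p')=3$. This contradicts Lemma~\ref{lem:book}.

Let $H\ne H_1$ and put $S=N(x)\setminus(T\cup\{p,p'\})$, so that $|S|\ge13$. By
Lemma~\ref{lem:attach}(c), no vertex of $S$ is adjacent to $p$ or $p'$. The rest
of the argument is symmetric in red and blue, so let $pp'$ be blue. Suppose that
four vertices of $S$ lie in $N_b(p)$. This block spans no blue edge, so the four
also lie in $N_r(p')$, which then spans no red edge. They form a $4$-clique in
$N(x)$, which is impossible. Hence at least ten vertices of $S$ lie in
$N_r(p)$. By $R(K_4,K_3+e)=10$ they contain a $4$-clique, which is again
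impossible.\qed
\end{proof}

We use three consequences of Lemma~\ref{lem:notri} freely. The coloring
contains a $4$-clique, by Theorem~\ref{thm:known}(1). Independent sets have at
most five vertices, since $R(3,3)=6$. Finally, Lemma~\ref{lem:two} applies to
every block with at least nine vertices. For a block with ten vertices its
case~(a) is excluded by Lemma~\ref{lem:five}.

\section{There is no $(H_i,K_3+e,K_3+e;30)$ Coloring}\label{sec:main}

\begin{theorem}\label{thm:main}
$R(H_i,K_3+e,K_3+e)=30$ for $i=1,2,3,4$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:known}(1), as $H_i$ contains
$K_4$. Lemmas~\ref{lem:H1}, \ref{lem:H4}, \ref{lem:H2} and~\ref{lem:H3} below
show that the coloring assumed in Section~\ref{sec:deg} does not exist.\qed
\end{proof}

\subsection{The Graph $H_1$}

\begin{lemma}\label{lem:H1}
$H\ne H_1$.
\end{lemma}

\begin{proof}
Let $H=H_1$, and suppose first that a block $X=N_r(v)$ has ten vertices. Its
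blue graph is the Petersen graph. So each green edge in $X$ lies in a
$4$-clique of $X$, and its ends have a third common neighbor in $X$. A further
common neighbor would give $H_1$. Hence the neighbors in $X$ of a vertex outside
$X$ are pairwise joined in blue, and there are at most two of them. As $v$ has
none,
\[
  \sum_{x\in X}\deg(x)\le 10\cdot6+19\cdot2<100 .
\]
Thus every block with ten vertices contains a vertex of degree $9$, and both
blocks of that vertex have ten vertices.

We may therefore choose $v$ so that $X=N_r(v)$ is a blue Petersen graph and
$X'=N_b(v)$ is a red one. The Petersen graph has independence number four. So a
vertex of $X'$ has at most four blue and at most two green edges to $X$, and
hence at least four red ones. A vertex of $X$ has at most four red edges to
$X'$. Counting red edges between $X$ and $X'$ shows that each $x\in X$ has
exactly four. Take $x\in X$ of degree $9$. Then $N_r(x)$ is a blue Petersen
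graph in which $v$ has at least four blue edges, a contradiction.

So all degrees are at least $11$. If a block of some vertex $v$ has nine
vertices, it contains a $4$-clique with $j(v)=0$ and degree sum at least $44$.
Otherwise every $4$-clique has degree sum at least $52$. Both cases contradict
Lemma~\ref{lem:book}.\qed
\end{proof}

\subsection{The Graph $H_4$}

\begin{lemma}\label{lem:H4}
$H\ne H_4$.
\end{lemma}

\begin{proof}
Let $H=H_4$. For a block $X$ as in Lemma~\ref{lem:two}(c), and for either choice
of sign,
\begin{equation}\label{eq:skip}
\begin{array}{l}
\text{if $|V_i|=|V_{i\pm1}|=2$, then no $z\notin X$ has neighbors}\\
\text{in both $V_{i-1}$ and $V_{i+1}$.}
\end{array}
\end{equation}
Otherwise the clique $V_i\cup V_{i\pm1}$ forms $H_4$ with a vertex
$p\in V_{i\mp1}$ and $q=z$.

\paragraph{\bf step 1: no block has ten vertices.}
Suppose that $X=N_r(v)$ has ten vertices, and let $z\notin X$.
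By~\eqref{eq:skip}, the neighbors of $z$ in $X$ lie in two consecutive classes.
If there are three or more, we may assume that they include $V_1$ and a vertex
$b$ of $V_2=\{b,b'\}$. Then $V_1\cup\{b,z\}$ forms $H_4$ with $p=b'$ and
$q\in V_3$. So there are at most two. The degrees in $X$ therefore sum to at
most $10\cdot5+19\cdot2=88<90$, a contradiction. It follows that all degrees are
at least $11$, and by Lemma~\ref{lem:five} there is no $5$-clique.

\paragraph{\bf step 2: there is no near-clique.}
Suppose that $(T;p,p')$ is one. Among the other $25$ vertices, let $U$ be the
set of those with a neighbor in $T$. Each of $p,p'$ has at least eight
neighbors among the $25$. By Lemma~\ref{lem:attach}(c,d), these two sets of
neighbors and $U$ are pairwise disjoint. So $|U|\le9$. Each vertex of $T$ has at
least seven neighbors in $U$, and $21>2\cdot9$, so some $t\in U$ is adjacent to
all of $T$. The same lemma, applied to $(T;p,t)$ and $(T;p',t)$, shows that
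$N(t)\setminus T$ is a fourth subset of the $25$ vertices, disjoint from the
other three. It has at least eight elements. This gives $8+8+8+7\le25$, which is
false.

\paragraph{\bf step 3: counting.}
Let $K$ be a $4$-clique. By steps 1 and 2, $j(z)\le2$ for all $z\notin K$.
Consider the vertices with $j(z)=2$. Two of them with different traces are
nonadjacent, as there is no $H_4$. A green path on three of them with equal
traces would give a $5$-clique or a near-clique. So the green edges among these
vertices form a matching. Independent sets have at most five vertices, so there
are at most ten such vertices. If $n_0$ vertices have empty trace, then
\begin{equation}\label{eq:H4}
  \sum_{z\notin K}j(z)\le36-n_0 .
\end{equation}
If all blocks have at most eight vertices, the left side is at least $40$
by~\eqref{eq:count}, a contradiction. So some block $X$ has nine vertices. It is
as in Lemma~\ref{lem:two}(c), with $V_4=\{x\}$. Take $K=V_1\cup V_2$. The vertex
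$x$ has at least $11-4=7$ neighbors outside $X$. By~\eqref{eq:skip} with $i=0$
and $i=3$, they all have empty trace on $K$. The right side of~\eqref{eq:H4} is
then at most $29$, whereas the left side is at least $32$.\qed
\end{proof}

\subsection{The Graphs $H_2$ and $H_3$}

For these two graphs only case (a) of Lemma~\ref{lem:two} can occur. Hence all
blocks have at most nine vertices, all degrees are at least $11$, and there is
no $5$-clique.

\begin{lemma}\label{lem:nine}
Let $H\in\{H_2,H_3\}$. A block with nine vertices consists of a near-clique
$(T;p,p')$ and a $4$-clique $C$, with no green edge between $T$ and $C$. The
traces of $p$ and $p'$ on $C$ partition $C$. If $H=H_3$, they have sizes three
and one.
\end{lemma}

\begin{proof}
Let the block be red. Lemma~\ref{lem:two}(a) gives $(T;p,p')$ and $C$. Since
$pp'$ is blue, each vertex of $C$ is adjacent to $p$ or $p'$, and so has no
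neighbor in $T$ by Lemma~\ref{lem:attach}(c). Neither trace is all of $C$. If
both have size at most two, they are complementary pairs, which gives a green
$H_3$. Otherwise we may assume that $p$ has trace $T'=C\setminus\{c\}$ for some
$c\in C$. Then $(T';p,c)$ is a near-clique and $p'$ is adjacent to $c$. By
Lemma~\ref{lem:attach}(c), the trace of $p'$ is $\{c\}$.\qed
\end{proof}

\begin{lemma}\label{lem:H2}
$H\ne H_2$.
\end{lemma}

\begin{proof}
Let $H=H_2$. For any $4$-clique $K$ and distinct $y,z\notin K$,
\begin{equation}\label{eq:H2}
  \text{if $j(z)\ge2$ and $\tr(y)\cap\tr(z)\ne\emptyset$, then $y,z$ are
  nonadjacent.}
\end{equation}
So each vertex of $K$ lies in the trace of at most five vertices $z$ with
$j(z)\ge2$, and the values $j(z)$ of all such vertices sum to at most $20$.
Since $j(z)\le3$, the values $j(z)-1$ sum to at most $\lfloor40/3\rfloor=13$.
Thus $\sum_{z\notin K}j(z)\le39$. By~\eqref{eq:count} some degree is below $13$,
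so some block, say $X=N_r(v)$, has nine vertices.

Use the notation of Lemma~\ref{lem:nine}, where we may assume that $p'$ has at
most two neighbors in $C$. Let $W$ be the set of $20$ vertices outside
$X\cup\{v\}$, and let $U$ consist of those with a neighbor in $T$. The vertex
$p'$ has at least $11-5=6$ neighbors in $W$, and by Lemma~\ref{lem:attach}(c)
none lies in $U$. So $|U|\le14$. The vertices of $U$ with two or more neighbors
in $T$ are pairwise nonadjacent, by~\eqref{eq:H2} with $K=T\cup\{p\}$. They form
an independent set with $p$ and $p'$, so there are at most three. Hence at most
$14+2\cdot3=20$ green edges join $T$ to $W$. But each vertex of $T$ has at least
$11-4=7$ neighbors in $W$, a contradiction.\qed
\end{proof}

It remains to treat $H=H_3$. Call an edge of a $4$-clique $K$ \emph{bare} in $K$
if its ends have no common neighbor outside $K$. There is no $H_3$ and no
$5$-clique, so
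\begin{equation}\label{eq:bare}
  \text{of any two disjoint edges of a $4$-clique, at least one is bare.}
\end{equation}
We use this in the following form. Let $T=\{1,2,3\}$ be a clique, and let
adjacent vertices $d,d'$ both have trace $\{1,2\}$ on $T$. The edge $12$ is not
bare in $\{1,2,d,d'\}$, because of the vertex $3$. Therefore
\begin{equation}\label{eq:twins}
  \text{$d$ and $d'$ have no common neighbor other than $1$ and $2$.}
\end{equation}
In particular, the vertices outside $T$ with exactly two neighbors in $T$
contain no $4$-clique, since two of its vertices would have the same trace.

\begin{lemma}\label{lem:H3nine}
If $H=H_3$, then every block has at most eight vertices.
\end{lemma}

\begin{proof}
Suppose that $X=N_r(v)$ has nine vertices. By Lemma~\ref{lem:nine}, $X$ splits
into classes
\[
  T,\quad\{p\},\quad T',\quad\{c\},\quad\{p'\}\qquad(|T|=|T'|=3),
\]
and two vertices are adjacent exactly when their classes are equal or cyclically
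consecutive. The other edges in $X$ are blue. This description is symmetric
under exchanging $(T,p')$ with $(T',c)$. It also shows that, in any block with
nine vertices, each $4$-clique has another vertex of the block adjacent to three
of its vertices.

Let $W$ be the set of $20$ vertices outside $X\cup\{v\}$. Let $U$ and $U'$
consist of those with a neighbor in $T$ and in $T'$, respectively. By
Lemma~\ref{lem:attach}(c), no vertex of $U$ is adjacent to $p$ or $p'$, and no
vertex of $U'$ is adjacent to $p$ or $c$. Every vertex of $X$ other than $p$ has
four neighbors in $X$, and so at least seven in $W$.

\paragraph{\bf step 1: no vertex of $W$ is adjacent to all of $T$, or to all of
$T'$.}
Suppose that $t\in W$ is adjacent to all of $T$. The triangle $tpp'$ has no
green edge and is not monochromatic. Let $a$ be its vertex whose two edges have
the same color $\alpha$, and let $\beta$ be the color of the third edge. By
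Lemma~\ref{lem:attach}(c), a vertex $u\in U\setminus\{t\}$ has no green edge to
this triangle. If $ua$ had color $\alpha$, the other two edges from $u$ would
have color $\beta$ and complete a triangle of that color. So $U\setminus\{t\}$
lies in the block of $a$ of color $\beta$. It thus has at most nine vertices and
spans no edge of color $\beta$.

Suppose that some $t'\in U\setminus\{t\}$ is also adjacent to all of $T$. Then
$t'$ has no neighbor in $U$, so it is joined in color $\alpha$ to all of
$U\setminus\{t,t'\}$. That set is therefore a clique, and it has at least five
vertices, which is impossible. Hence each vertex of $U\setminus\{t\}$ has at
most two neighbors in $T$. This set receives at least $18$ green edges from $T$.
So it has nine vertices, each with exactly two neighbors in $T$. By $R(4,3)=9$
it contains a $4$-clique, contradicting~\eqref{eq:twins}. The claim for $T'$
follows by symmetry.

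\paragraph{\bf step 2: $|U|=|U'|=12$.}
For $x\in T$, the block $N_b(x)$ contains the $4$-clique $T'\cup\{c\}$ but not
$p$. The block $N_b(p')$ contains the $4$-clique $T'\cup\{p\}$ but not $c$. If
one of these blocks had nine vertices, it would contain a vertex
$y\notin T'\cup\{p,c\}$ with three neighbors in the respective $4$-clique. By
Lemma~\ref{lem:attach}(c), these neighbors would be the vertices of $T'$. Then
$y\in W$, contrary to step~1.

So the vertices of $T\cup\{p'\}$ have degree at least $29-9-8=12$, and each has
at least eight neighbors in $W$. The neighbors of $p'$ lie outside $U$, so
$|U|\le12$. On the other hand, $U$ receives at least $24$ green edges from $T$.
By step~1, $|U|=12$ and each vertex of $U$ has exactly two neighbors in $T$. The
same holds for $U'$ and $T'$.

\paragraph{\bf step 3: the overlap of $U$ and $U'$.}
The vertices of $U\cap N_b(p)$ are joined to $p'$ in red, since $pp'$ is blue.
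They therefore form a clique, and by~\eqref{eq:twins} there are at most three.
By symmetry $|U'\cap N_b(p)|\le3$. Since $pv$ is red, $p$ has at most eight red
edges to $W$. Hence $|U\cup U'|\le14$ and $|U\cap U'|\ge10$.

Some four vertices of $U\cap U'$ thus have the same trace on $T$. With $p$ and
$p'$ they do not form an independent set, so two of the four are adjacent. Each
of these two has two neighbors in $T'$, so they have a common neighbor there.
This contradicts~\eqref{eq:twins}.\qed
\end{proof}

\begin{lemma}\label{lem:H3}
$H\ne H_3$.
\end{lemma}

\begin{proof}
Let $H=H_3$. By Lemma~\ref{lem:H3nine} all degrees are at least $13$. In a
$4$-clique, use~\eqref{eq:bare} to choose a bare edge from each pair of disjoint
edges. The three chosen edges form a triangle or a star. A triangle would give
three disjoint sets of at least ten vertices among the $26$ outside. So every
$4$-clique has a vertex at which all three edges are bare.

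Take a $4$-clique $T\cup\{w\}$ in which $w$ is such a vertex. For the rest of
the proof, traces are taken on $T$. At least ten neighbors of $w$ have empty
trace, so at most $17$ vertices have nonempty trace. At least $33$ green edges
leave $T$. For $M=\{z\notin T: j(z)\ge2\}$ this gives
\begin{equation}\label{eq:excess}
  \sum_{z\in M}(j(z)-1)\ge16 .
\end{equation}

Let $s$ be the number of vertices with trace $T$. None of them has a neighbor in
$M$. For $s=1$ this follows from the choice of $w$. For $s\ge2$ it follows from
Lemma~\ref{lem:attach}(c) and the absence of $5$-cliques.

The other vertices of $M$ fall into three classes according to their traces.
Take a maximal matching among the green edges that lie inside a class, and let
it have $\ell$ edges. Consider one of them, $dd'$, with trace $\{1,2\}$ say. The
edge $12$ is not bare in $\{1,2,d,d'\}$, so we may assume that the three edges
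at $d$ are bare. Every vertex of $M$ is adjacent to $1$ or $2$. Hence $d'$ is
the only neighbor of $d$ in $M$. Select such an end $d$ from each matching edge.

The $\ell$ selected vertices, the $s$ vertices with trace $T$, and the unmatched
vertices of any one class together form an independent set. So each class has
at most $5-s-\ell$ unmatched vertices, and
\[
  \sum_{z\in M}(j(z)-1)\le 2s+2\ell+3(5-s-\ell)\le15 .
\]
This contradicts~\eqref{eq:excess}.\qed
\end{proof}

\section{Constructions: Which Graphs Have Ramsey Number 30}\label{sec:class}

Two standard substitution constructions show that Theorem~\ref{thm:main} leaves
little room for improvement. Neither has a red or a blue triangle.

The \emph{pentagon coloring} of $K_{5a}$ starts from $K_5$, colored as a red and
a blue $5$-cycle, and replaces each vertex by a green $K_a$. Its green
components have $a$ vertices. The \emph{doubled coloring} of $K_{32}$ starts
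from a $(K_3,K_3,K_3;16)$ coloring~\cite{GG} and replaces each vertex by a green
$K_2$. In both, an edge between two parts has the color of the original edge.

\begin{theorem}\label{thm:class}
Let $G$ be a connected graph that contains $K_4$ and is not isomorphic to $F_1$
or $F_2$. If $G$ is a subgraph of one of $H_1,\dots,H_4$, then
\[
  R(G,K_3,K_3)=R(G,K_3+e,K_3+e)=30 .
\]
Otherwise both numbers are at least $31$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorems~\ref{thm:known}(1)
and~\ref{thm:main} by monotonicity. For the second, suppose that
$R(G,K_3,K_3)\le30$. The pentagon coloring with $a=6$ shows that $G$ has at most
six vertices. Also, $G$ occurs in green in the doubled coloring.

The underlying coloring of $K_{16}$ has no green triangle. So a $4$-clique of
this copy of $G$ is the union of two parts $\{1,2\}$ and $\{3,4\}$, and every
other vertex has trace $\emptyset$, $\{1,2\}$ or $\{3,4\}$ on it. Hence $G$ is a
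subgraph of $F_1$ or $F_2$ that includes the clique $\{1,2,3,4\}$. As it is a
proper subgraph, it misses one of the other five edges. Deleting $pq$ turns
$F_1$ into $H_1$ and $F_2$ into $H_3$. Deleting any of the remaining four turns
$F_1$ into a copy of $H_2$ and $F_2$ into a copy of $H_4$.\qed
\end{proof}

The first assertion covers $K_4$, $K_4$ with a pendant edge, $K_5-P_3$, and
twelve graphs on six vertices. To list the twelve, consider the traces of the
two added vertices $p,q$. If $p,q$ are nonadjacent, the trace sizes are $(1,1)$,
$(2,1)$ or $(2,2)$, and the traces are nested or disjoint. This gives six
graphs. If $p,q$ are adjacent, the sizes $(1,1)$ and $(2,1)$ give four graphs in
the same way, and the sizes $(1,0)$ and $(2,0)$ give two more.

Theorem~\ref{thm:main} also yields exact values for graphs of every larger
order. The deduction is the greedy argument familiar from the work of
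Chv\'atal~\cite{Chv} on trees and of Burr~\cite{Burr} on sparse graphs.

\begin{corollary}\label{cor:trees}
Let $G$ have $m\ge7$ vertices and be obtained from one of $H_1,\dots,H_4$ by
repeatedly adding a vertex of degree one. Then
\[
  R(G,K_3,K_3)=R(G,K_3+e,K_3+e)=5m-4 .
\]
\end{corollary}

\begin{proof}
The pentagon coloring with $a=m-1$ gives the lower bound. Let $G$ be obtained
from $H_i$. In a graph of minimum degree at least $m-1$, any copy of $H_i$
extends to a copy of $G$, one vertex at a time.

Color $K_{5m-4}$ with no red or blue $K_3+e$. There is a green $H_i$ by
Theorem~\ref{thm:main}, so we may assume that some vertex has degree at most
$m-2$. One of its blocks, say the red block $X$, then has at least $2m-1$
vertices. If a vertex of $X$ has $m$ blue edges inside $X$, their other ends
form a green $K_m$. Otherwise the green graph on $X$ has minimum degree at least
$m-1$, and it contains $H_i$ by Corollary~\ref{cor:eleven}. In both cases there
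is a green $G$.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that a coloring of $K_{30}$ with no red or blue $K_3+e$ contains
all four ten-edge graphs $H_1,\dots,H_4$ in green. With two constructions, this
decides whether $R(G,K_3,K_3)=30$ for every connected $G$ containing $K_4$
except $F_1$ and $F_2$.

The arguments here can be checked by hand, but they inherit two computer
proofs. The theorem of~\cite{CFIM} supplies one green $K_4$, and we do not give
a new proof of it. The value $17$ from~\cite{SWR} enters only in
Lemma~\ref{lem:notri}, so it is not needed when the red and blue graphs are
triangles.

The graphs $F_1$ and $F_2$ have minimum degree three, so
Lemma~\ref{lem:attach}(a) is no longer available for them. Whether
$R(F_1,K_3,K_3)$ and $R(F_2,K_3,K_3)$ equal $30$ remains open.

\end{document}
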